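# Entropic and Exact Optimal Transport in $\tilde O(1/\sqrt\rho)$ Sparse Steps at Density $\rho$

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse Newton methods for optimal transport scan the cost matrix, retain a fraction of its entries, and solve a sparse subproblem. We bound the number of scans in terms of that fraction. For an $n\times m$ problem with $n\le m$, arbitrary $L$-bit costs and any $\rho\in[1/n,1]$, we give a randomized algorithm that makes $O(L^7\rho^{-1/2})$ passes and uses $\rho nm\,L^{O(1)}$ bits of memory. Here $L$ also bounds $\log_2(n+m)$ and the bit length of a common denominator of all the data, including the regularization parameter. With high probability, the algorithm computes the entropic plan to $L$ bits, or an exactly optimal plan when there is no regularization. Each subproblem is a sparse minimum-cost flow. As a consequence, exact bipartite matching with polynomially bounded weights takes $\tilde O(n/\sqrt S)$ streaming passes in space $\tilde O(S)$, for every $n\le S\le n^2$.

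## 1. Introduction

Optimal transport (OT) asks for the cheapest way to rearrange one distribution of mass into another. Let $a\in\mathbb R^n$ and $b\in\mathbb R^m$ be positive probability vectors, let $E\subseteq[n]\times[m]$ be the set of allowed entries, and let $M$ be a cost matrix. For $\eta\ge0$ the problem is

$$\min\Big\{\langle P,M\rangle+\eta\sum_{ij\in E}P_{ij}(\log P_{ij}-1)\;:\;P\in\mathbb R^E_{\ge0},\ P\mathbf 1_m=a,\ P^T\mathbf 1_n=b\Big\}.\tag{1}$$

Usually $E=[n]\times[m]$. A *pass* reads each triple $(i,j,M_{ij})$ with $ij\in E$ once, in an arbitrary fixed order. One Sinkhorn update takes one pass.

The sparse-plus-low-rank (SPLR) method of Qiu & Wang (2025) tries to get more out of each pass. It keeps about a tenth of the Hessian entries and compensates for the rest with low-rank terms. This design raises a basic question: **how many passes are needed if a fraction $\rho$ of the entries may be kept?** The high-accuracy bounds we know for general costs are polynomial in either $1/\eta$ or $n$. We show that a function of $\rho$ alone suffices, up to logarithmic factors.

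**Theorem 1.1.** *Let $n\le m$ and suppose that (1) is feasible. Suppose that $M_{ij},\eta\in[0,1]$, and that these numbers and the entries of $a,b$ are multiples of $1/D$. Let $L\ge2$ be an integer with $D\le 2^L$ and $n+m\le2^L$. For every $\rho\in[1/n,1]$ there is a randomized polynomial-time algorithm that uses*

$$O(L^7\rho^{-1/2})\ \text{passes}\qquad\text{and}\qquad \rho\,nm\,L^{O(1)}\ \text{bits of memory},$$

*and with probability at least $1-2^{-L}$ returns the following.*

*i. If $\eta>0$: potentials $\alpha,\beta$ such that the matrix $T_{ij}=\exp((\alpha_i+\beta_j-M_{ij})/\eta)$, $ij\in E$, is within $2^{-L}$ of the solution of (1) in entrywise $\ell_1$ norm.*

*ii. If $\eta=0$: an exactly optimal plan supported on a forest.*

The theorem needs no warm start, no geometry in the cost, and no sparsity of the optimal plan. Once $n$ exceeds a fixed power of $L$, memory for a tenth of the matrix gives $L^{O(1)}$ passes. The theorem also has a purely combinatorial consequence.

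**Corollary 1.2.** *Consider a bipartite graph with $n$ vertices on each side and integer weights in $[1,W]$, given as a stream of edges. For every $n\le S\le n^2$, a maximum-weight matching can be found with high probability in $\tilde O(n/\sqrt S)$ passes and $\tilde O(S)$ space, where $\tilde O$ hides powers of $\log(nW)$.*

Thus $\tilde O(n^{\delta})$ passes suffice with space $\tilde O(n^{2-2\delta})$, for every $\delta\in(0,1/2]$. To our knowledge, no earlier algorithm combined $n^{1/2-\Omega(1)}$ passes with $n^{2-\Omega(1)}$ space, even for unweighted matching.

## 2. Background and Related Work

**Notation** Rows $i$ and columns $j$ are regarded as disjoint sets of vertices. A vector $x=(\alpha,\beta)$ is indexed by the vertices, and we write $x_{ij}=x_i+x_j$. We put $c=(a,b)$, and $\chi_v=1$ for a row and $\chi_v=-1$ for a column. The *slack* of an entry is $s_{ij}(x)=M_{ij}-x_{ij}$. Sums over entries range over $E$.

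**The Entropic Dual** For $\eta>0$, let

$$f(x)=\eta\sum_{ij}e^{-s_{ij}(x)/\eta}-c^Tx .$$

By convex duality, the optimal value of (1) is $-\inf f$.

**Sparsification Schemes** Tang et al. (2024) and Tang & Qiu (2024) threshold the Hessian of $f$. Qiu & Wang (2025) show that deleting off-diagonal entries, while keeping one row and one column, improves its condition number. They also add a rank-two secant correction. Qiu (2026) and Pan et al. (2026) continue this line. Our algorithm has the same alternation between scans and sparse solves, but it chooses entries differently and its subproblem has inequality constraints. We make no claim about the rate of SPLR itself.

**Computational OT** Box-constrained Newton methods (Cohen et al., 2017; Allen-Zhu et al., 2017) reach high accuracy in a number of steps proportional to $\|x^*\|_\infty/\eta$. Interior point methods need $\tilde O(\sqrt{n+m})$ steps (Lee & Sidford, 2014). Chen et al. (2022) solve both versions of (1) in time almost linear in $|E|$, with the whole instance in memory. Our result concerns passes and memory, and does not improve that running time.

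**Matching in Streams** In $\tilde O(n)$ space, exact bipartite matching was known in $\tilde O(\sqrt{|E|})$ passes with weights (Liu et al., 2023) and in $n^{3/4+o(1)}$ passes without weights (Assadi et al., 2022). For the more general minimum-cost flow problem, van den Brand et al. (2026) use $\tilde O(\sqrt n)$ passes and $\tilde O(n^{3/2})$ space. In that space, Corollary 1.2 gives $\tilde O(n^{1/4})$ passes for matching. On the negative side, $o(\sqrt{\log n})$ passes require $n^{2-o(1)}$ space (Chen et al., 2021).

**Tools** We use two known results.

* **(S)** Given a stream of weighted edges on $p$ vertices, one pass suffices to compute a reweighted subgraph with $p\,\mathrm{polylog}(p/\delta)$ edges. With probability $1-\delta$, its Laplacian form lies between one and two times the original. The time is polynomial, and the memory is of the same order as the output, up to powers of the bit length (Spielman & Srivastava, 2011; Kyng et al., 2017).
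* **(F)** Minimizing a sum of convex piecewise linear functions of differences of variables, subject to bounds on such differences, is the dual of a minimum-cost flow problem. The network has $O(1)$ arcs per linear piece or bound. If the optimum is finite and all breakpoints and bounds lie in a grid $g\mathbb Z$, a scaling algorithm finds an optimum on that grid in polynomial time and linear space (Ahuja et al., 1993; 2003).

We also borrow several ideas: path following (Renegar, 1988), replacing a biclique by a star (Feder & Motwani, 1995), coordinated sampling with exponential variables (Cohen, 1997), greedy spanners (Althöfer et al., 1993), region growing (Awerbuch, 1985), the sampling argument of Karger et al. (1995), and sampling to avoid an unknown set of faults (Dinitz & Krauthgamer, 2011).

## 3. The Proposed Algorithm

The algorithm has three parts. First, we define a regularization path along which one step lengthens only about $\rho n$ rows' worth of small slacks. Second, we draw a sample sparse enough to miss these unknown entries. The sample groups all but $\rho nm\,L^{O(1)}$ entries into blocks that behave like full rectangles. Third, we represent each rectangle by one extra variable and obtain a sparse Newton model.

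In this section $\eta>0$, so $\eta\ge2^{-L}$. Set

$$k=\lceil\rho n\rceil,\qquad U=10L(n+m),\qquad \mathcal X=[-U,U]^{n+m},\qquad \lambda=CL,$$

where $C$ is a sufficiently large absolute integer. Call a quantity *negligible* if its size is at most $2^{O(L)}\lambda^{O(1)}e^{-\lambda}$, with implied constants independent of $C$. We write $\nu$ for any such quantity. A sum of $2^{O(L)}\lambda^{O(1)}$ negligible terms is negligible, and a large $C$ makes it smaller than any prescribed $2^{-O(L)}/\lambda$.

### 3.1. The Regularization Path

Let $\mathcal T$ consist of the *temperatures* $t_0=\lambda\eta,\ 2t_0,\ 4t_0,\dots$, ending with the first that is at least $1+2U$. Then $|\mathcal T|\le\lambda$. For $t\in\mathcal T$ and a row $i$, define

$$Z_{t,i}=\sum_j e^{-s_{ij}/t},\qquad p_{t,i}(j)=\frac{e^{-s_{ij}/t}}{Z_{t,i}},\qquad \psi_{t,i}=Z_{t,i}^{1/\lambda}.$$

Thus $Z_{t,i}$ is a Sinkhorn row sum at temperature $t$. Put

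$$R=\sum_{t,i}\psi_{t,i},\qquad F_\mu=f+\mu R,\qquad \Delta_\mu(x)=F_\mu(x)-\min_{\mathcal X}F_\mu .$$

We only use $0<\mu\le\mu_0:=5U/k$. Let $x^0=-U\mathbf 1$, and call $x\in\mathcal X$ *safe* if $f(x)\le83U$.

**Lemma 3.1.** *We have $\Delta_{\mu_0}(x^0)\le k\mu_0$. Every $x\in\mathcal X$ with $\Delta_\mu(x)\le16k\mu$ is safe, and so is every minimizer of $f$ on $\mathcal X$. At a safe point, $s_{ij}\ge-t_0$, $Z_{t,i}\le em$ and $\psi_{t,i}\le e$.*

*Proof.* The function $R$ is nondecreasing in each coordinate, so $x^0$ minimizes it on $\mathcal X$. Also $f(x^0)\le3U$, and $f\ge-2U$ on $\mathcal X$. This gives the first claim, the claim about minimizers of $f$, and $f(x)\le f(x^0)+\Delta_\mu(x)\le83U$.

At a safe point, $\eta\sum e^{-s_{ij}/\eta}\le85U$. Hence $s_{ij}\ge-\eta\log(85U/\eta)\ge-t_0$, and $Z_{t,i}\le em\le e^\lambda$. □

Let $y$ minimize $F_\mu$ on $\mathcal X$, and let $x\in\mathcal X$. Unprimed quantities are evaluated at $x$ and primed ones at $y$. Define

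$$J_{t,i}=\psi_{t,i}+\psi'_{t,i}-2\psi_{t,i}\big(\tfrac{x+y}2\big).$$

Since $f$ is convex and $F_\mu(\frac{x+y}2)\ge F_\mu(y)$,

$$\sum_{t,i}J_{t,i}\le\Delta_\mu(x)/\mu.\tag{2}$$

Drop the indices and let $A=\sum_j\sqrt{p(j)p'(j)}\le1$. The row sum at the midpoint equals $A\sqrt{ZZ'}$, so $J=\psi+\psi'-2\sqrt{\psi\psi'}A^{1/\lambda}$. Therefore

$$J\ge(\sqrt\psi-\sqrt{\psi'})^2,\qquad J\ge\psi\,(1-A^{2/\lambda})\ge\psi\,(1-A)/\lambda.\tag{3}$$

The second bound follows by completing the square in $\sqrt{\psi'}$ and using the concavity of $r\mapsto r^{1/\lambda}$.

At temperature $t$, call a row *active* if it has an entry with $s_{ij}\le t$. Call an entry *long* if $\max(s_{ij},s'_{ij})>8\lambda t$. The algorithm does not know which entries are long, but they carry little weight.

**Lemma 3.2.** *If $\Delta_\mu(x)\le16k\mu$, then for every $t\in\mathcal T$,*

$$\Pi_t:=\sum_{i\text{ active}}p_{t,i}(\{j: ij\text{ is long}\})\le129\lambda k .$$

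*Proof.* By (2), it suffices to bound each summand by $8\lambda J_{t,i}+1/n$. An active row has $Z\ge1/e$, so $\psi\ge1/2$. If $\psi'\le1/8$, then $J\ge1/8$ by (3), and the bound is trivial.

Otherwise $Z'\ge8^{-\lambda}$. Let $Q=\{j:s_{ij}>8\lambda t\}$ and $Q'=\{j:s'_{ij}>8\lambda t\}$. Then

$$p(Q)\le em\,e^{-8\lambda}\le e^{-7\lambda},\qquad p'(Q')\le m8^\lambda e^{-8\lambda}\le e^{-4\lambda}.$$

By (3), $\|\sqrt p-\sqrt{p'}\|_2^2=2(1-A)\le4\lambda J$. Hence $p(Q')\le2p'(Q')+8\lambda J$. Adding $p(Q)$ proves the bound. □

**Lemma 3.3.** *Let $\gamma=\sqrt{k/(n\lambda)}$ and $\mu^+=\mu/(1+\gamma)$. If $\Delta_\mu(x)\le k\mu$, then $\Delta_{\mu^+}(x)\le15k\mu^+$.*

*Proof.* Let $y$ minimize $F_{\mu^+}$ on $\mathcal X$, and put $g=\Delta_{\mu^+}(x)/\mu^+$. Since $F_{\mu^+}/\mu^+=(1+\gamma)F_\mu/\mu-\gamma R$ and $\gamma\le1$,

$$g\le2k+\gamma\,(R(y)-R(x)).$$

Both points are safe, so $\psi'-\psi\le2\sqrt e\,|\sqrt{\psi'}-\sqrt\psi|$. There are at most $n\lambda$ such terms. Cauchy–Schwarz, (2) and (3) give $R(y)-R(x)\le2\sqrt{en\lambda g}$. Thus

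$$g\le2k+2\sqrt{ekg}\le2k+g/2+2ek,$$

and $g\le15k$. □

The step length $\gamma\approx\sqrt{\rho/\lambda}$ is the source of the factor $\rho^{-1/2}$. It remains to reduce the gap from $15k\mu$ back to $k\mu$ in $\lambda^{O(1)}$ passes.

### 3.2. Sparse Entries and Rank-One Blocks

Fix a safe point $x$. The *scale* of an entry is the smallest $t\in\mathcal T$ with $s_{ij}\le t$. A *block* $B$ is a set of vertices, together with a temperature $t_B$ and a set $E_B$ of entries of scale $t_B$ with both ends in $B$. The sets $E_B$ will partition $E$. They are never stored, since membership can be decided when an entry is read. Put $\hat k=10^5\lambda^3k$.

---

**Algorithm 1** Constructing the blocks

**Pass 1.** For each $t\in\mathcal T$, draw independent rate-one exponential variables $\xi_j$ for the columns. For each row $i$, compute $Z_{t,i}$ and the *landmark*

$$\ell_t(i)=\arg\min_{j:\,ij\in E}\ \xi_je^{s_{ij}/t}.$$

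For each active row, fix a power of two $\kappa_{t,i}\in[Z_{t,i}/4,Z_{t,i}]$. The *class* $G=G(t,\kappa)$ is the graph of entries of scale $t$ whose row has $\kappa_{t,i}=\kappa$. Run the remaining steps for all classes simultaneously.

**Pass 2.** Mark each row independently with probability $1/\hat k$. Each column $j$ that has a marked neighbor in $G$ picks one uniformly at random, called $r(j)$. Define the *hubs* $h(i)=\ell_t(i)$ for rows of $G$, and $h(j)=\ell_t(r(j))$ when $r(j)$ exists.

**Pass 3.** Start with an empty graph $\Gamma$ on the hubs. Sample each entry of $G$ independently with probability $1/(\kappa\hat k)$. When a sampled entry $ij$ arrives, add the edge $h(i)h(j)$ if $h(j)$ exists and $\mathrm{dist}_\Gamma(h(i),h(j))>\lambda$.

After the pass, apply Lemma A.3 to the vertices that have a hub, with distance $\mathrm{dist}_\Gamma(h(v),h(w))$. The resulting sets are blocks with $t_B=t$.

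**Pass 4.** Assign each entry to the first block of its class that contains both of its ends. If there is none, *keep* the entry as a block $\{i,j\}$ of its own. Abort if more than $90\lambda^3m\hat k$ entries are kept in total.

---

Since $1/11\le\kappa\le em$, there are at most $\lambda^2$ classes, and the sampling probabilities are at most one. The blocks have total size $mk\lambda^{O(1)}$.

The next theorem is the main step. If $d=y-x$, then safety gives $d_{ij}\le2t$ on entries of scale $t$. The theorem extends this, with a polylogarithmic loss, to *every* row–column pair in a block, whatever its slack.

**Theorem 3.4.** *Suppose that $\Delta_\mu(x)\le16k\mu$. Fix a minimizer $y$ of $F_\mu$ on $\mathcal X$, and let $d=y-x$ and $K=40\lambda^3$. With probability at least $1/2$, Algorithm 1 does not abort and every block $B$ has a number $z_B^*$ such that*

$$d_v-\chi_vz_B^*\le Kt_B\qquad\text{for all }v\in B.\tag{4}$$

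*Proof.* Fix a class $G=G(t,\kappa)$ and write $\ell=\ell_t$.

First we count the kept entries. By the properties of exponential variables, $\ell(i)$ has law $p_{t,i}$. The minimum that defines it is exponential with rate $Z_{t,i}\ge\kappa$. If this minimum is at most $\lambda/\kappa$, then $\xi_{\ell(i)}\le e\lambda/\kappa$, because $s_{ij}\ge-t$. So the number $N_h$ of hubs satisfies

$$\mathbb EN_h\le e\lambda m/\kappa+ne^{-\lambda}\le4\lambda m/\kappa .$$

The graph $\Gamma$ has no cycle of length at most $\lambda$. It therefore has at most $2N_h$ edges: otherwise it would have a subgraph of minimum degree three, and hence a cycle of length at most $2L$.

Call an entry of $G$ *far* if, on arrival, its hubs exist and are at distance greater than $\lambda$. This does not depend on the entry's own coin, and every sampled far entry adds an edge to $\Gamma$. Hence the expected number of far entries is at most

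$$\kappa\hat k\cdot2\,\mathbb EN_h\le8\lambda m\hat k.$$

The expected number of entries whose column has no hub is $\sum_j\deg_G(j)(1-1/\hat k)^{\deg_G(j)}\le m\hat k$. Distances in $\Gamma$ only decrease, so every other entry lies in a block by Lemma A.3. Over all classes, at most $9\lambda^3m\hat k$ entries are kept in expectation. The algorithm thus aborts with probability at most $1/10$.

Next we show that the sample avoids long entries. Every $ij\in G$ has $p_{t,i}(j)\ge e^{-1}/(4\kappa)\ge1/(11\kappa)$. So each row has degree at most $11\kappa$ in $G$, and $G$ has at most $11\kappa\Pi_t$ long entries. Consider four kinds of bad objects.

i. A sampled entry that is long. The expected number is at most $11\Pi_t/\hat k$.

ii. A sampled entry $ij$ such that $i\ell(i)$ is long. By the degree bound and the law of $\ell(i)$, the expected number is at most $11\Pi_t/\hat k$.

iii. A sampled entry $ij$ such that $r(j)j$ is long. By symmetry, each neighbor of $j$ equals $r(j)$ with probability at most $1/\deg_G(j)$. Summing over the $\deg_G(j)$ entries at $j$, and then over $j$, bounds the expected number by $11\Pi_t/\hat k$.

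iv. A marked row $i$ of $G$ such that $i\ell(i)$ is long. The expected number is at most $\Pi_t/\hat k$.

By Lemma 3.2, some class has a bad object with probability at most $\lambda^2\cdot34\cdot129\lambda k/\hat k<1/10$. In addition, an active row has $s_{i\ell(i)}>8\lambda t$ with probability at most $em\,e^{-8\lambda}$. The probability that this happens for some $t$ and $i$ is below $1/10$. Assume from now on that none of these events occurs.

Finally we prove (4). We have $d_{ij}=s_{ij}-s'_{ij}$, and both slacks are at least $-t$ by Lemma 3.1. Hence $d_{ij}\le s_{ij}+t$ for every entry, and $|d_{ij}|\le9\lambda t$ for every entry that is not long. For a row $i$ of $G$, and for a column $j$ with $r=r(j)$, this gives

$$d_i+d_{h(i)}\le9\lambda t,\qquad d_j-d_{h(j)}=d_{rj}-d_{r\ell(r)}\le2t+9\lambda t\le10\lambda t.\tag{5}$$

An edge of $\Gamma$ comes from a sampled entry $ij$. With $r=r(j)$,

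$$d_{h(i)}-d_{h(j)}=d_{i\ell(i)}-d_{ij}+d_{rj}-d_{r\ell(r)}.$$

None of these four entries is long, so $d$ changes by at most $36\lambda t$ along each edge of $\Gamma$.

The hubs of a block from Pass 3 lie within distance $(L+1)\lambda\le\lambda^2$ of one hub $w$. Take $z_B^*=-d_w$. Then (5) gives $d_v-\chi_vz^*_B\le10\lambda t+36\lambda^3t\le Kt$. For a kept entry, $d_i+d_j\le2t$, and $z_B^*=(d_i-d_j)/2$ works. □

### 3.3. The Sparsified Newton Model

For $\tau\in\mathcal T\cup\{\eta\}$, define weights at $x$ by

$$w^\eta_{ij}=\eta e^{-s_{ij}/\eta},\qquad w^\tau_{ij}=\frac\mu\lambda\,\psi_{\tau,i}\,p_{\tau,i}(j)\quad(\tau\in\mathcal T).$$

At a safe point their total is $2^{O(L)}$. For every displacement $\delta$,

$$\sum_{\tau,ij}w^\tau_{ij}\,\lambda\big(e^{\delta_{ij}/(\lambda\tau)}-1\big)\ \le\ F_\mu(x+\delta)-F_\mu(x)+c^T\delta\ \le\ \sum_{\tau,ij}w^\tau_{ij}\big(e^{\delta_{ij}/\tau}-1\big).\tag{6}$$

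Indeed, the displacement multiplies $\psi_{\tau,i}$ by $\big(\sum_jp_{\tau,i}(j)e^{\delta_{ij}/\tau}\big)^{1/\lambda}$. Jensen's inequality gives the lower bound for these terms, and $r^{1/\lambda}\le1+(r-1)/\lambda$ gives the upper bound. For $\tau=\eta$ the upper bound is exact, and the lower bound is $\lambda(e^{r/\lambda}-1)\le e^r-1$.

Let $\Lambda=4\lambda^2$, and call a pair $(B,\tau)$ *relevant* if $\tau\ge t_B/\Lambda$. During Pass 4, for each relevant pair, accumulate the linear form $\sum_{E_B}w^\tau_{ij}u_{ij}$ in the variables $(u_v)_{v\in B}$. Also apply (S), with failure probability $e^{-\lambda}$, to the Hessian form $\sum_{E_B}w^\tau_{ij}u_{ij}^2$. This is a Laplacian form once the signs of the column variables are changed. Let $\tilde w^\tau$ denote the resulting sparse weights.

Let $q$ be the piecewise linear interpolant of $r^2$ at $0,\pm2^{-\lambda},\dots,\pm\frac12,\pm1$. On $[-1,1]$ it satisfies $r^2\le q(r)\le2r^2+4^{-\lambda}$. Define

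$$\phi_{B,\tau}(u)=\sum_{E_B}w^\tau_{ij}u_{ij}+\sum_{E_B}\tilde w^\tau_{ij}\,q(u_{ij}).$$

In this computation all weights are rounded to nonnegative multiples of $4^{-\lambda}$. If (S) succeeds, then for $\|u\|_\infty\le1/2$,

$$\sum_{E_B}w^\tau_{ij}(u_{ij}+u_{ij}^2)-\nu\ \le\ \phi_{B,\tau}(u)\ \le\ \sum_{E_B}w^\tau_{ij}(u_{ij}+4u_{ij}^2)+\nu.\tag{7}$$

The model has the displacement $\delta$, one variable $z_B$ for each block, and one vector $u^{B,\tau}$ for each relevant pair:

$$\begin{aligned}\text{minimize}\quad&-c^T\delta+\sum_{(B,\tau)\text{ relevant}}\phi_{B,\tau}(u^{B,\tau})\\ \text{subject to}\quad&x+\delta\in\mathcal X,\\ &\delta_v-\chi_vz_B\le t_B/(2\Lambda)&&(v\in B),\\ &\delta_v-\chi_vz_B\le\tau u_v^{B,\tau},\quad |u_v^{B,\tau}|\le\tfrac12&&(v\in B).\end{aligned}\tag{8}$$

The variable $z_B$ imposes a trust region on a whole rectangle with only $|B|$ constraints. The vectors $u^{B,\tau}$ are clipped copies of the displacement. They let a potential fall far without incurring a large quadratic penalty.

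Change variables to $\chi_v\delta_v$, $z_B$ and $z_B+\chi_v\tau u_v^{B,\tau}$, and add one variable fixed at zero. Every term and constraint of (8) then depends on a difference of two variables. So (F) applies, on a network with $mk\lambda^{O(1)}$ arcs. If $x$ lies on the grid of spacing $1/(8\lambda D2^\lambda)$, so do all breakpoints and bounds, and hence so does the computed $x+\delta$. The iterates therefore have $O(\lambda)$ bits per coordinate.

**Theorem 3.5.** *Suppose that $\Delta_\mu(x)\le16k\mu$, that Algorithm 1 does not abort, and that all calls to (S) succeed. Let $\delta$ solve (8). Then $\Delta_\mu(x+\delta)\le\Delta_\mu(x)+\nu$. If (4) also holds, then*

$$\Delta_\mu(x+\delta)\le(1-\theta)\,\Delta_\mu(x)+\nu,\qquad \theta=\frac1{32K\Lambda}.$$

*Proof.* First we show that irrelevant pairs contribute negligibly. All pairs with $t_B=t_0$ are relevant. So in an irrelevant pair, $s_{ij}>t_B/2$ on $E_B$ and $t_B/\tau>4\lambda^2$. Since $Z^{1/\lambda}p\le(Zp)^{1/\lambda}$ and $\mu\le5U$, we have

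$$w^\tau_{ij}\le5Ue^{-s_{ij}/(\lambda\tau)},$$

and this also holds for $\tau=\eta$. Thus $\lambda w^\tau_{ij}$ is negligible. Any feasible point of (8) has $\delta_{ij}\le t_B/\Lambda$ on $E_B$, and hence

$$w^\tau_{ij}e^{\delta_{ij}/\tau}\le5Ue^{-t_B/(4\lambda\tau)}\le5Ue^{-\lambda}.$$

For a relevant pair, feasibility gives $\delta_{ij}/\tau\le u_{ij}$ and $|u_{ij}|\le1$. Therefore $e^{\delta_{ij}/\tau}-1\le u_{ij}+u_{ij}^2$. By (6) and (7), the optimal value $\Psi$ of (8) satisfies

$$F_\mu(x+\delta)-F_\mu(x)\le\Psi+\nu.\tag{9}$$

The zero vector is feasible, so $\Psi\le0$. This proves the first claim.

Now assume (4), and let $Y=K\Lambda$. For a relevant pair, put $\sigma_v=(d_v-\chi_vz^*_B)/\tau$, so that $\sigma_v\le Y$. Consider the point with displacement $\theta d$ and

$$z_B=\theta z_B^*,\qquad u_v^{B,\tau}=\theta\max(\sigma_v,-2Y).$$

It is feasible, because $\mathcal X$ is convex and $\theta Y=1/32$. Since $\sigma_i+\sigma_j=d_{ij}/\tau$, Lemma A.4 gives

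$$u_{ij}+4u_{ij}^2\le\theta\lambda\big(e^{d_{ij}/(\lambda\tau)}-1\big).$$

Apply the upper bound in (7) and then the lower bound in (6). Each irrelevant term of the latter is at least $-\lambda w^\tau_{ij}$. We obtain

$$\Psi\le\theta\,(F_\mu(y)-F_\mu(x))+\nu=-\theta\Delta_\mu(x)+\nu.$$

Together with (9), this proves the second claim. □

### 3.4. The Complete Algorithm

Let $\varepsilon_f=\eta4^{-L}/9$.

---

**Algorithm 2** Path following with sparse-plus-block models

Initialize $x\leftarrow x^0$, $\mu\leftarrow\mu_0$

**while** $\mu>\varepsilon_f/(8n\lambda)$ **do**

1. Update $\mu\leftarrow\mu/(1+\gamma)$.
2. Repeat $16/\theta$ times: run Algorithm 1 with fresh randomness and, unless it aborts, solve (8) and update $x\leftarrow x+\delta$.

**return** $x$

---

*Proof of Theorem 1.1(i).* We show that $\Delta_\mu(x)\le k\mu$ holds after each phase, that is, each round of the while loop. It holds initially by Lemma 3.1. After $\mu$ is decreased, the gap is at most $15k\mu$ by Lemma 3.3.

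The probability that any call to (S) fails is negligible. Until one does, Theorem 3.5 applies. Since $\mu\ge2^{-O(L)}/\lambda$, the errors $\nu$ within a phase sum to at most $\mu/2$. The gap thus stays below $16k\mu$.

By Theorem 3.4, each iteration contracts the gap with conditional probability at least $1/2$. By Hoeffding's inequality, a phase has fewer than $4/\theta$ contractions with probability at most $e^{-2/\theta}\le e^{-\lambda}$. Otherwise it ends with gap at most $15e^{-4}k\mu+\mu/2\le k\mu$. The total failure probability over all phases is negligible.

At termination, compare $x$ with a minimizer of $f$ on $\mathcal X$, where $R\le en\lambda$ by Lemma 3.1. This gives

$$f(x)-\min_{\mathcal X}f\le\mu(k+en\lambda)\le\varepsilon_f/2 .$$

Lemma A.1 yields $f(x)-\inf f\le\varepsilon_f$, and Lemma A.2 gives the stated accuracy.

There are $O(\lambda/\gamma)=O(\lambda^{3/2}\rho^{-1/2})$ phases. Each has $O(\lambda^5)$ iterations of four passes. The blocks, the sparsifiers and the flow problem occupy $mk\lambda^{O(1)}=\rho nm\,L^{O(1)}$ bits. We stop a run that exceeds these budgets, which can happen only after a failure.

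Finally, we compute logarithms of row sums and generate random variables to $\lambda^{O(1)}$ bits. This suffices for the rounded weights, and it changes a random choice only with negligible probability. □

## 4. Exact Transport and Bipartite Matching

*Proof of Theorem 1.1(ii).* Apply part (i) with $\eta=\varepsilon:=2^{-5L}$ and with $6L$ in place of $L$. The entropy of a plan lies in $[0,\log(nm)]$. So the optimal entropic plan has linear cost at most $\mathrm{OPT}+2L\varepsilon$, where $\mathrm{OPT}$ is the unregularized optimum.

In one more pass, generate the entries of $T$, rounded to nonnegative dyadic numbers with total error at most $\varepsilon$. Insert them into a weighted forest. Whenever a cycle appears, push mass around it in a direction that does not increase the cost, until an entry vanishes. This preserves the marginals. The final matrix $\hat P$ is supported on a forest and costs at most $\mathrm{OPT}+(2L+2)\varepsilon$. Its marginals differ from $(a,b)$ by at most $4\varepsilon<1/D$ in $\ell_1$ norm.

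On each component of the forest, the difference between the $a$-mass and the $b$-mass is a multiple of $1/D$ of size at most $4\varepsilon$. It is therefore zero, and a unique matrix $P$ on the forest has marginals exactly $(a,b)$.

Each entry of $P$ is a signed sum of the marginals on one side of its edge. So it is a multiple of $1/D$ and lies within $4\varepsilon$ of the corresponding entry of $\hat P$. Hence $P\ge0$, and

$$\langle P,M\rangle-\mathrm{OPT}\le\big(2L+2+4(n+m)\big)\varepsilon<D^{-2}.$$

Both costs are multiples of $D^{-2}$, so $P$ is optimal. □

*Proof of Corollary 1.2.* Add a dummy row and a dummy column of mass $1/2$ each, and give every original vertex mass $1/(2n)$. An edge of weight $w$ gets cost $1-w/W$. Every entry in the dummy row or column is allowed and gets cost $1$.

A feasible plan supported on a forest has entries that are multiples of $1/(2n)$. Its original edges thus form a matching, and every matching extends to a feasible plan. A matching of total weight $w$ corresponds to cost $1-w/(2nW)$. Apply Theorem 1.1(ii) with $\rho=S/n^2$ and $L=O(\log(nW))$. □

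## 5. Conclusion

With memory for a fraction $\rho$ of the cost matrix, entropic and exact optimal transport can be solved in $\rho^{-1/2}$ passes, up to powers of the bit length. The regularization parameter enters only through its bit length.

The result is theoretical. The logarithmic factors are large, and we report no numerical experiments. We do not know whether the exponent $1/2$ is optimal, or whether the flow subproblem can be replaced by a few sparse linear solves as in SPLR.

## A. Appendix

### A.1. Technical Lemmas

**Lemma A.1.** *We have $\min_{\mathcal X}f\le\inf f+\varepsilon_f/2$.*

*Proof.* Take any $x$. Minimizing over the row potentials does not increase $f$ and makes the row sums of $e^{-s/\eta}$ equal to $a$. So we may assume that all slacks are nonnegative.

Place each vertex $v$ at position $\chi_vx_v$ on the line. Suppose that two consecutive positions differ by more than $10L$. No entry joins a row above this gap to a column below it, since its slack would be negative. Feasibility of (1) then implies that the $a$-mass above the gap is at most the $b$-mass above it. Lowering all the upper positions until the gap equals $10L$ therefore does not increase $-c^Tx$.

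Do this for every such gap. Each entry whose slack changed still has slack at least $10L$. Hence $f$ increases by at most $nm\,e^{-10L}\le\varepsilon_f/2$. The positions now span less than $U$. A common translation leaves $f$ unchanged and puts the point in $\mathcal X$. □

**Lemma A.2.** *Let $P$ solve (1) with $\eta>0$, and let $T=e^{-s(x)/\eta}$. If $f(x)-\inf f\le\varepsilon_f$, then $\|T-P\|_1\le2^{-L}$.*

*Proof.* Duality and the marginal constraints give

$$f(x)-\inf f=\eta\sum_{ij}\Big(P_{ij}\log\frac{P_{ij}}{T_{ij}}-P_{ij}+T_{ij}\Big)\ge\eta\,\|\sqrt P-\sqrt T\|_2^2 .$$

The inequality is $\log r\le r-1$ with $r=\sqrt{T_{ij}/P_{ij}}$, and it is trivial where $P_{ij}=0$. Thus $\zeta:=\|\sqrt P-\sqrt T\|_2\le2^{-L}/3$. Since $\|\sqrt P\|_2=1$, Cauchy–Schwarz gives $\|T-P\|_1\le\zeta(2+\zeta)\le2^{-L}$. □

**Lemma A.3.** *Consider $p\le2^L$ points in a pseudometric that may take the value $\infty$. One can construct subsets of total size at most $2p$ such that each subset lies within distance $(L+1)\lambda$ of one of its points, and any two points at distance at most $\lambda$ lie in a common subset.*

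*Proof.* Pick a remaining point, and let $N_r$ be the set of remaining points within distance $r\lambda$ of it. Take the least $r\ge0$ with $|N_{r+1}|\le2|N_r|$. Then $r\le L$. Output $N_{r+1}$, delete $N_r$, and repeat.

The deleted sets are disjoint, which gives the size bound. Given two points at distance at most $\lambda$, the first step that deletes either of them outputs a set containing both. □

**Lemma A.4.** *Let $Y\ge2\lambda$, $\theta=1/(32Y)$ and $\sigma_1,\sigma_2\le Y$. Put $\sigma=\sigma_1+\sigma_2$ and $\bar\sigma=\max(\sigma_1,-2Y)+\max(\sigma_2,-2Y)$. Then*

$$\bar\sigma+4\theta\bar\sigma^2\le\lambda(e^{\sigma/\lambda}-1).$$

*Proof.* We have $|\bar\sigma|\le4Y$. If $\sigma_1$ or $\sigma_2$ is below $-2Y$, then $\bar\sigma\le-Y$. The left side is then at most $\bar\sigma/2\le-\lambda$, while the right side exceeds $-\lambda$.

Otherwise $\bar\sigma=\sigma$. We use the inequality $e^r-1-r\ge r^2/(2+|r|)$. It is clear for $r\ge0$, and for $r=-s<0$ it is the standard bound $e^{-s}\ge(2-s)/(2+s)$. Taking $r=\sigma/\lambda$ gives

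$$\lambda(e^{\sigma/\lambda}-1)-\sigma\ge\frac{\sigma^2}{2\lambda+|\sigma|}\ge\frac{\sigma^2}{5Y}\ge4\theta\sigma^2 .\qquad\square$$
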